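# Depth Turns Balanced Multi-modal Sensor Learning into Ensembling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-modal sensor models are often trained with one auxiliary head per sensor, so that no channel suppresses the others. Existing guarantees say little about the fused predictor that is deployed. We characterize this predictor for late-fusion networks whose encoders end in linear layers and whose heads fit the training data. Consider any data set with $K$ sensors and $C$ classes, and any bias-free ReLU backbones of equal depth. With enough linear layers, every limit direction of gradient flow uses fewer than $(C-1)/(4K)$ features beyond those read by the auxiliary heads. For $C\le 4K+1$, the fused logits are therefore an exact linear function of the uni-modal logits. The bound is nearly attained by KKT points at every depth. For two classes, the fused model becomes a positively weighted ensemble at depth $\log(1/\gamma)/\log(1+\sqrt2)+O(1)$, where $\gamma$ is a scale-free margin, and this depth is sharp. With frozen backbones, each fused branch attains $8/9$ of the best margin available from its sensor. As consequences, balancing is Bayes optimal in an occlusion model where joint training fails, but it loses the ability to cancel noise across sensors.

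## I. Introduction

A perception module with several sensors should keep working when one is occluded. It should also use one sensor to correct another. In late fusion, each of $K$ sensors has its own encoder, and a fusion head acts on the concatenated features. Training on the fused loss $f_0$ alone can deliver neither property, because one sensor takes over [2], [3].

A common remedy attaches a uni-modal head, with loss $f_k$, to each encoder [2], [4]. The MIMO method of Fernando et al. [1] gives priority to the worst of these heads. It minimizes

$$f_0+\lambda\max_{k\in[K]}(f_k-f_k^*),\qquad f_k^*=\inf f_k, \tag{1}$$

or a log-sum-exp smoothing of (1). Its analysis relates (1) to a lexicographic problem and shows that gradient descent reaches an approximate stationary point. However, predictions come from the fusion head, and nothing in (1) asks that head to use any particular encoder. We therefore ask: *which fused predictor does balanced training select?*

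### A. Earlier work on imbalance and its remedies

The failure of joint training has been analyzed for sparse-coding data [5] and for deep linear networks [6]. Less is known about remedies. Tang et al. [7] study uni-modal pre-training in the data model of [5]. Du et al. [8] distinguish uni-modal features from *paired* features, which require cross-modal training. In a model where features are acquired in a prescribed order, they show that uni-modal distillation can retain both kinds. Zheng et al. [9] give an example in which one-dimensional, uni-modally optimal encoders discard information needed for fusion. Empirically, ensembles of uni-modal models often match or beat balancing methods [8], [10].

Our analysis builds on the theory of margin maximization [11] and on the balancedness of adjacent layers [12]. For a single scalar output, linear layers are known to become rank one [13], [14]. Low-rank bias of depth is also known for norm minimizers [15] and under weight decay [16]. Those results do not relate different heads on a shared encoder. Here such a relation holds at every KKT point, because each uni-modal head can also solve the fused task.

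### B. Our contributions

We make three contributions. First, we show that depth eliminates almost all paired features, for arbitrary data, arbitrary widths and trainable ReLU backbones (Theorem 1). None survives when $C\le4K+1$, while some can survive at every depth when $C\ge4K+3$. Second, for two classes we find the sharp depth at which fusion becomes exact ensembling (Theorem 2). The collapse extends to stationary points under weight decay, with no assumption on the backbones. Third, for frozen backbones we describe the members and weights of the ensemble (Theorem 3). This gives exact limiting test errors that show both the benefit and the cost of balancing.

## II. Preliminaries

This section specifies the model and reduces its training limit to a margin problem.

### A. Late fusion with uni-modal heads

The data are $(x_i^1,\dots,x_i^K,y_i)_{i\le N}$, with $K\ge2$ and $y_i\in[C]$. Encoder $k$ is a backbone $\psi_k(\omega_k;x^k)$ followed by $D$ linear layers of arbitrary widths. Its uni-modal head is $U_k$, and the fusion head is $V=[V_1,\dots,V_K]$. Put

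$$H_k=\begin{bmatrix}U_k\\V_k\end{bmatrix},\qquad M_k=H_kW_{k,D}\cdots W_{k,1}=\begin{bmatrix}A_k\\B_k\end{bmatrix}.$$

The uni-modal logits are $F_k=A_k\psi_k$. The $k$-th *fused branch* is $G_k=B_k\psi_k$, and the fused logits are $F_0=\sum_kG_k$. For $0\le k\le K$ and $j\ne y_i$, the margins and cross-entropy losses are

$$q_{kij}=\langle e_{y_i}-e_j,F_k(x_i)\rangle,\qquad f_k=\frac1N\sum_i\log\Big(1+\sum_{j\ne y_i}e^{-q_{kij}}\Big).$$

We write $\iota=(k,i,j)$ and let $\theta$ collect all trained parameters. Norms and inner products of matrices are Frobenius.

**Definition 1 (Paired features).** The number of paired features is $P=\sum_k(\operatorname{rank}M_k-\operatorname{rank}A_k)$.

The name is borrowed from [8]. Here $P$ counts the feature directions that the fusion head reads and the uni-modal heads do not. If $P=0$, there are matrices $T_k$ with $F_0=\sum_kT_kF_k$ on *all* inputs.

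### B. The limit of training

We train $\mathcal L=\Phi(f_0,\dots,f_K)$ in the regime where every head can fit the data, so $f_k^*=0$.

**Assumption 1 (Scalarization).** The function $\Phi:\mathbb R^{K+1}\to\mathbb R$ is convex and coordinatewise nondecreasing, with $\Phi(0)=0$. For some $c_\Phi>0$, we have $\Phi(f)\ge c_\Phi\max_kf_k$ whenever $f\ge0$.

This covers (1), its smoothing $f_0+\lambda\mu\log(\frac1K\sum_{k\ge1}e^{f_k/\mu})$, and all fixed positive weightings.

**Assumption 2 (Backbones).** Either the backbones are frozen, in which case we set $L_0=0$, or every $\psi_k(\cdot\,;x)$ is locally Lipschitz, semialgebraic and positively homogeneous of a common degree $L_0\ge1$.

Bias-free ReLU networks with $L_0$ dense or convolutional layers qualify. Let $\partial$ denote the Clarke subdifferential. A *gradient flow* is a locally absolutely continuous curve on $[0,\infty)$ that satisfies, almost everywhere,

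$$\dot\theta=\sum_\iota\beta_\iota h_\iota,\qquad h_\iota\in\partial q_\iota(\theta),\quad \beta_\iota=-w_k\frac{\partial f_k}{\partial q_\iota},\quad w\in\partial\Phi(f).$$

The associated margin problem is

$$\min_\theta\ \tfrac12\|\theta\|^2\quad\text{s.t.}\quad q_\iota(\theta)\ge1\ \text{ for all }\iota. \tag{2}$$

A *KKT point* is a feasible $\theta=\sum_\iota\alpha_\iota h_\iota$, where $h_\iota\in\partial q_\iota(\theta)$, $\alpha_\iota\ge0$, and $\alpha_\iota=0$ unless $q_\iota=1$. In an *orthogonal initialization*, the heads are zero and each $W_{k,l}$ is $\epsilon>0$ times a square orthogonal matrix.

**Proposition 1 (Limit directions).** Let Assumptions 1 and 2 hold, and suppose that $\mathcal L<c_\Phi/(eN)$ at some time. Then $\|\theta\|\to\infty$, and every limit point of $\theta/\|\theta\|$ is a positive multiple of a KKT point of (2). The loss condition is always met from an orthogonal initialization if the backbones are frozen and each sensor's features are linearly separable.

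The proof, in Appendix B, adapts the argument of Lyu and Li [11]. Problem (2) does not involve $\Phi$, so what follows applies equally to MIMO and to equal weighting.

## III. The Fused Model Selected by Balancing

We first treat any number of classes, then give explicit results for two classes.

### A. Paired features disappear with depth

**Why do the auxiliary heads constrain the fusion head?** Each $U_k$, padded with zeros, is itself a feasible fusion head. Appendix A shows that, as a result, every KKT point satisfies

$$\langle U_k,V_k\rangle\ \ge\ \|V\|^2>0\qquad\text{for every }k. \tag{3}$$

Thus no sensor is switched off, even when $D=0$. Inequality (3) also forces the heads to give little weight to paired features. Depth, on the other hand, equalizes the nonzero singular values of the heads. These two requirements are compatible only when paired features are few.

**Theorem 1 (Number of paired features).**

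(a) Fix any data set and any backbones satisfying Assumption 2. There is $D_0$ such that, for all $D\ge D_0$ and all widths of the linear layers, every KKT point of (2) satisfies
$$P<\frac{C-1}{4K}.$$
In particular, $F_0=\sum_kT_kF_k$ on all inputs whenever $C\le4K+1$.

(b) If $C\ge4K+3$, there is a data set with identity backbones that has, for every $D$, a KKT point with $P=\lfloor (C-1)/(4K+2)\rfloor$.

The proof is in Appendix C. Counting dimensions gives only $P\le K(C-1)$. For two sensors and 31 classes, Theorem 1 lowers this bound from 60 to 3. For two sensors and at most nine classes, the deep fused model only recombines the uni-modal logits, although its encoders have the capacity to do more.

### B. Two classes: the sharp depth

From now on we use labels $y_i=\pm1$ and one logit per head, so $q_{ki}=y_iF_k(x_i)$. We write $u_k,v_k,a_k,b_k$ for the transposes of the rows $U_k,V_k,A_k,B_k$, and put $z_i^k=y_i\psi_k(x_i^k)$.

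**Definition 2 (Angular margin).** Let $\vartheta_k$ be the largest angle between two nonzero nonnegative combinations of $z_1^k,\dots,z_N^k$. Set $\gamma_k=\cos(\vartheta_k/2)$.

This quantity does not depend on the scale of the features. If a unit vector $e$ satisfies $\langle e,z_i^k\rangle\ge\gamma\|z_i^k\|$ for all $i$, with $\gamma>0$, then $\gamma_k\ge\gamma$. For orthogonal features, $\gamma_k\ge1/\sqrt2$.

**Theorem 2 (Exact ensembling).** Fix a sensor $k$, and consider either of two situations.

- The point $\theta$ is a KKT point of (2). In this case set $\kappa=1$.
- The backbones are arbitrary, and $\sum_{l=0}^K w_lf_l+\frac\nu2\|\theta\|^2$ is stationary in the heads and linear layers, for some $w\ge0$ with $w_0>0$ and some $\nu>0$. Head $k$ classifies the training set correctly, and $\kappa>0$ is such that the loss of $F_k/\kappa$ is at most $f_0$.

Let $\varrho=\sqrt{1+\kappa^2}-\kappa$, which is $\sqrt2-1$ at a KKT point.

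(a) If $D\ge1$, the angle between $a_k$ and $b_k$ is less than $\pi/2$, and its tangent is at most $\varrho^{D-1}/\kappa$.

(b) If $D\ge3$ and $\varrho^{D-3}\le2\kappa\gamma_k$, then $G_k=c_kF_k$ on all inputs, for some $c_k>0$.

(c) There is an absolute constant $c_0>0$ with the following property. For every $D\ge1$, some two-sensor data set with $\min_k\gamma_k\ge c_0(\sqrt2-1)^D$ has a KKT point at which $G_1$ and $F_1$ have opposite signs on a training sample.

The proof is in Appendix D. Parts (b) and (c) determine, up to an additive constant, the worst-case depth at which all KKT points become ensembles. Three linear layers suffice for nearly orthogonal features. The second situation covers the stationary points of MIMO with weight decay at which head $k$ fits the data, whichever optimizer finds them.

### C. The members and weights of the ensemble

Now let the backbones be frozen and let each sensor be separable. Let $\hat a_k$ be the hard-margin SVM of sensor $k$ alone, that is, the least-norm vector with $\langle\hat a_k,z_i^k\rangle\ge1$ for all $i$. Its margin is $1/\|\hat a_k\|$. Write $\hat a_k=\|\hat a_k\|^2\sum_i\pi_{ki}z_i^k$, where $\pi_k$ is a probability vector of dual weights.

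**Theorem 3 (Every sensor is learned).** Suppose that $D\ge3$ and $(\sqrt2-1)^{D-3}\le2\min_k\gamma_k$. At every KKT point, $F_0=\sum_kc_kF_k$ with all $c_k>0$, and the following hold.

(a) Every fused branch has nearly optimal margin:
$$\min_i\frac{\langle b_k,z_i^k\rangle}{\|b_k\|}\ \ge\ \frac89\cdot\frac1{\|\hat a_k\|}.$$

(b) If $\sum_i\min_k\pi_{ki}\ge1/2$, then $a_k=\hat a_k$ for all $k$. The weights are the unique positive solution of
$$\sum_kc_k=1,\qquad c_k(1+c_k^2)^{-D/(D+1)}\ \propto\ \|\hat a_k\|^{-2/(D+1)}. \tag{4}$$
In particular, $c_k\to1/K$ as $D\to\infty$.

By (a), every nonempty subset of branches classifies the training set correctly, although training never removes a sensor from the fusion head. The condition in (b) says that the sensors roughly agree on which samples are hard. Balanced training then returns exactly an ensemble of independently trained models, for every choice of $\lambda$ and $\mu$.

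Without the auxiliary heads, the same network behaves in the opposite way.

**Proposition 2 (Joint training).** Run gradient flow on $f_0$ alone from an orthogonal initialization, with $D\ge2$. If $1/\|\hat a_1\|>\|z_i^k\|$ for all $i$ and all $k\ge2$, then $\|b_1\|\to\infty$ while $b_2,\dots,b_K$ stay bounded.

This is a classification counterpart of the uni-modal bias in [6]. Both proofs are in Appendix E.

## IV. Statistical Consequences

We now compute test errors in two sensor models. Take identity backbones and a uniform label $y=\pm1$. Sensor $k$ reports $x^k=g_k(s^k,\xi^k)$, with gain $g_k>0$ and scalar signal $s^k$. The nuisance vectors $\xi^k$ are uniform on the unit sphere of $\mathbb R^n$, independent of each other and of everything else.

A trained model means any limit direction from an orthogonal initialization. Limits are in probability, with $n\to\infty$ and then $N\to\infty$. The gains and depth may depend on $N$ but not on $n$. Ties are broken by a fair coin.

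**Corollary 1 (Occlusion).** Let $s^k=y\,o_k$, where $o\in\{0,1\}^K$ is independent of $y$ and $\Pr(o_k=1)>0$ for every $k$. Let $D\ge3$. For any gains and any nonempty set $S$ of working sensors, the test error of $\sum_{k\in S}G_k$ under MIMO tends to the Bayes error
$$\tfrac12\Pr(o_k=0\text{ for all }k\in S).$$
If $g_1\ge2\sqrt N\max_{k\ge2}g_k$, then joint training has error at least $\frac12\Pr(o_1=0)$, with probability tending to one.

For independent occlusions of probability $\varepsilon$, balancing lowers the error from at least $\varepsilon/2$ to $\varepsilon^K/2$.

**Corollary 2 (Common-mode noise).** Let $K=2$ and $g_1=g_2=1$. Let $s^1=\zeta+\delta y$ and $s^2=\zeta$, where $0<\delta\le1/10$ and $\zeta$ is uniform on $[-1,1]$, independent of $y$. With $D=0$, the test error of MIMO tends to $0$. With $D\ge3+\log N$, it tends to $(1-\delta)/2$, the Bayes error of sensor 1 alone.

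Here sensor 2 measures exactly the disturbance of sensor 1. The deep model cannot subtract it, because the uni-modal head of sensor 2 has no use for that measurement. The proofs are in Appendix F.

## V. Conclusions and Future Work

When all heads fit the data and the encoders end in enough linear layers, balanced training uses every sensor but retains few or no paired features. This gives one explanation for the strength of ensemble baselines [8], [10]. It also identifies noise cancellation across sensors as something balancing can destroy.

Several questions remain. The depth $D_0$ in Theorem 1 is not explicit, and we give no rate of convergence in direction. The examples in Theorems 1(b) and 2(c) are KKT points, which we do not claim to be attractors. For encoders without final linear layers, (3) holds but we do not prove exact ensembling.

## Appendix A. Standard Facts and Stationarity Identities

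We use two standard facts.

- **Chain rule [17].** If $q$ is locally Lipschitz and semialgebraic and $\theta(\cdot)$ is absolutely continuous, then at almost every time $(q\circ\theta)'=\langle h,\theta'\rangle$ for all $h\in\partial q(\theta)$.
- **O-minimality [18], [19].** In the real field with exponentiation, every definable subset of $\mathbb R$ is a finite union of points and intervals. Every definable function on $(0,1)$ is $C^1$ and monotone near $0$. Every definable family of nonempty sets has a definable selection.

Euler's identity for homogeneous functions holds for Clarke subgradients, since it is preserved by limits and convex combinations.

Let $d_{ij}=e_{y_i}-e_j$, or $d_{ij}=y_i$ in the one-logit case. Given multipliers $\alpha\ge0$, define

$$Z_k=\nabla_{M_k}\sum_\iota\alpha_\iota q_\iota=\sum_{i,j}\begin{bmatrix}\alpha_{kij}d_{ij}\\ \alpha_{0ij}d_{ij}\end{bmatrix}\psi_k(x_i^k)^\top,\qquad Q_k=H_kH_k^\top.$$

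Drop the index $k$ and put $W_{D+1}=H$. Stationarity in the linear layers and heads reads

$$W_l=(W_{D+1}\cdots W_{l+1})^\top Z\,(W_{l-1}\cdots W_1)^\top,\qquad 1\le l\le D+1. \tag{5}$$

This holds at KKT points. It also holds in the second situation of Theorem 2, with $\alpha_{li}=-(w_l/\nu)\,\partial f_l/\partial q_{li}$.

Equation (5) gives $W_lW_l^\top=W_{l+1}^\top W_{l+1}$. By induction, $(W_{D+1}\cdots W_l)(W_{D+1}\cdots W_l)^\top=Q^{D+2-l}$, and similarly $M^\top M=(W_1^\top W_1)^{D+1}$. Using (5) for $l=1$ and $l=D+1$, we obtain

$$MM^\top=Q^{D+1},\quad M=Q^DZ,\quad ZM^\top=Q,\quad M^\top Z=(M^\top M)^{1/(D+1)}. \tag{6}$$

Taking traces of the blocks of $ZM^\top=Q$ gives

$$\|U_k\|^2=\sum_{i,j}\alpha_{kij}q_{kij},\qquad \langle U_k,V_k\rangle=\sum_{i,j}\alpha_{0ij}q_{kij},\qquad \|V\|^2=\sum_{i,j}\alpha_{0ij}q_{0ij}. \tag{7}$$

At a KKT point, $\|V\|^2=\sum\alpha_{0ij}$ by complementary slackness. Feasibility gives $q_{kij}\ge1$ and $V\ne0$. This proves (3).

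## Appendix B. Proof of Proposition 1

All margins are homogeneous of degree $L=L_0+D+1$. The chain rule and convexity of $\Phi$ give $\dot{\mathcal L}=-\|\dot\theta\|^2$. Convexity also gives $\langle w,f\rangle\ge\mathcal L$.

Put $\rho=\|\theta\|$, $\bar\theta=\theta/\rho$ and $\Lambda=\log\frac{c_\Phi}{eN\mathcal L}$. From the given time onward, $\Lambda$ is positive and nondecreasing, and every per-sample loss satisfies $\ell\le e^{-1-\Lambda}$. Each margin of that sample is at least
$$-\log(e^\ell-1)\ge\log(1/\ell)-\ell\ge\Lambda.$$
The numbers $-\partial\ell/\partial q_\iota$ sum to $1-e^{-\ell}\ge\ell(1-\ell/2)$. For $\ell\le1/e$, we have $(1-\ell/2)(\log(1/\ell)-\ell)\ge\log(1/\ell)-1\ge\Lambda$. Euler's identity therefore yields

$$\rho\dot\rho=L\sum_\iota\beta_\iota q_\iota\ge L\Lambda\langle w,f\rangle\ge L\Lambda\mathcal L. \tag{8}$$

If $\rho$ were bounded, $\mathcal L$ would be bounded away from zero, contradicting (8). Hence $\rho\uparrow\infty$, and we may use $r=\log\rho$ as time. Since $\dot\Lambda=\|\dot\theta\|^2/\mathcal L$, inequality (8) gives

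$$\frac{d}{dr}\log\frac{\Lambda}{\rho^L}\ge L\Big\|\frac{d\bar\theta}{dr}\Big\|^2.$$

The ratio $\Lambda/\rho^L$ is at most $q_{\min}(\bar\theta)$, which is bounded. So $\int\|d\bar\theta/dr\|^2dr<\infty$, and $q_{\min}(\bar\theta)$ stays bounded away from zero.

Take times along which $\bar\theta$ converges. By Cauchy–Schwarz, moving each by at most one unit of $r$ preserves the limit. We may thus assume that $d\bar\theta/dr\to0$ along them. At these times

$$\bar\theta+\frac{d\bar\theta}{dr}=\sum_\iota\alpha_\iota\bar h_\iota,\qquad \bar h_\iota\in\partial q_\iota(\bar\theta),\quad \alpha_\iota=\frac{\beta_\iota\rho^L}{\rho\dot\rho}.$$

We have $\beta_\iota=O(e^{-q_\iota})$, $\mathcal L\ge\frac{c_\Phi}{2N}e^{-q_{\min}}$ and $\rho^L/\Lambda=O(1)$. By (8), $\alpha_\iota=O(e^{-(q_\iota(\theta)-q_{\min}(\theta))})$. The multipliers are therefore bounded, and they vanish in the limit on non-minimal margins. Pass to a subsequence, use the closed graph and local boundedness of $\partial q_\iota$, and rescale. The result is a KKT point.

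For the last claim, note that the flow conserves $W_lW_l^\top-W_{l+1}^\top W_{l+1}$ [12]. From an orthogonal initialization this means

$$W_DW_D^\top=\epsilon^2I+H^\top H,\qquad W_lW_l^\top=W_{l+1}^\top W_{l+1}\quad(l<D). \tag{9}$$

All singular values of $W_1,\dots,W_D$ thus stay at least $\epsilon$. Consequently, at every time there are heads of uniformly bounded norm that make all margins at least $1$ on the current features. Pairing them with the head components of $\dot\theta$ gives $\|\dot\theta\|\ge c\sum_\iota\beta_\iota$, for a constant $c>0$. The per-sample losses are bounded, so $1-e^{-\ell}\ge c'\ell$ and $\sum_\iota\beta_\iota\ge c'\mathcal L$. Hence $\dot{\mathcal L}\le-(cc')^2\mathcal L^2$, and $\mathcal L\to0$. ∎

## Appendix C. Proof of Theorem 1

List the nonzero singular values of $M_1,\dots,M_K$ together as $\sigma_1\ge\sigma_2\ge\dots\ge\sigma_{\min}$. There are at most $2CK$ of them.

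**Lemma 1 (Depth-independent conditioning).** Over all KKT points at all sufficiently large depths, $\sigma_1/\sigma_{\min}$ is bounded by a constant that depends only on the data and the backbones.

*Proof.* We treat $p=2/(D+1)$ as a real parameter and regard the margins as functions of $(\omega,M)$. For $p\in(0,1/2]$, let $\mathcal K_p$ be the set of feasible $(\omega,M)$ that admit multipliers $\alpha\ge0$, supported on active constraints, and subgradients $h_\iota\in\partial q_\iota(\omega,M)$ with

$$\omega=\sum_\iota\alpha_\iota h_\iota^{\omega},\qquad Z_kM_k^\top=(M_kM_k^\top)^{p/2},\qquad M_k^\top Z_k=(M_k^\top M_k)^{p/2}. \tag{10}$$

Here $h^\omega$ is the $\omega$-component of $h$, and $\omega$ is absent for frozen backbones. This family is definable in the real exponential field. By (6) and Clarke's chain rule for a smooth inner map, every KKT point at depth $D\ge3$ gives a point of $\mathcal K_{2/(D+1)}$.

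*A lower bound.* Let $S=\sum_j\sigma_j^p$. Taking traces in (10) gives $S=\sum_\iota\alpha_\iota$, and Euler's identity gives $\|\omega\|^2=L_0S$. The features are then $O(S^{L_0/2})$, so $\|Z_k\|=O(S^{1+L_0/2})$.

If $(\sigma,e,r)$ is a singular triple of $M_k$ with $\sigma>0$, then (10) gives $Z_kr=\sigma^{p-1}e$. Therefore

$$(1-p)\log\sigma_j\ \ge\ -O(1)-p(1+L_0/2)\log\sigma_1\qquad\text{for all }j. \tag{11}$$

It thus suffices to bound $\sigma_1$ for small $p$.

*An upper bound.* Suppose that no such bound exists. Consider the definable function $\min\{1/p,\sup_{\mathcal K_p}\sigma_1\}$, taken to be $0$ when $\mathcal K_p$ is empty. It is unbounded near $0$, so it tends to infinity. Definable selection gives a curve $(\omega(p),M(p))\in\mathcal K_p$ with $\sigma_1\to\infty$ as $p\downarrow0$. Near $0$, the curve and its singular values are $C^1$, and the ranks and the active set are constant.

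Every active margin equals $1$ along the curve. Differentiating in $p$ and summing against the multipliers gives, almost everywhere,

$$\langle\omega,\omega'\rangle+\sum_k\langle Z_k,M_k'\rangle=0.$$

By (10), $Z_k=\sum\sigma^{p-1}er^\top+R_k$, where the sum runs over the nonzero singular triples of $M_k$, and where $R_kM_k^\top=0$ and $M_k^\top R_k=0$. Constant rank implies $M_k'=XM_k+M_kY$ for some $X,Y$, so $\langle R_k,M_k'\rangle=0$. Consequently

$$\sum_k\langle Z_k,M_k'\rangle=\sum_j\sigma_j^{p}(\log\sigma_j)',\qquad \langle\omega,\omega'\rangle=\frac{L_0}2S'=\frac{L_0}2\sum_j\sigma_j^p\,(p\log\sigma_j)'.$$

Put $\tau_j=(1+L_0p/2)\log\sigma_j$. Since $\tau_1$ is definable and tends to infinity, $\tau_1'\neq0$ near $0$. We obtain

$$1+\sum_{j\ge2}\Big(\frac{\sigma_j}{\sigma_1}\Big)^p\,\frac{\tau_j'}{\tau_1'}=0. \tag{12}$$

Each ratio $\tau_j'/\tau_1'$ is definable, so it has a limit in $[-\infty,\infty]$. By l'Hôpital's rule this limit equals $\lim\tau_j/\tau_1$, which is nonnegative by (11). As $0<(\sigma_j/\sigma_1)^p\le1$, the left side of (12) is at least $1-o(1)$. This is a contradiction. ∎

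**Proof of (a).** Let $\eta=(\sqrt{K^2+1}-K)/2<1/(4K)$. This is the largest eigenvalue of the quadratic form $uv-Kv^2$.

By (6), $H_k$ and $M_k$ have the same column space. Hence
$$P_k:=\operatorname{rank}M_k-\operatorname{rank}A_k=\operatorname{rank}H_k-\operatorname{rank}U_k.$$
The nonzero singular values of $H_k$ lie in $[\sigma_{\min}^{p/2},\sigma_1^{p/2}]$. By (5), the columns of $U_k$ are orthogonal to $\mathbf 1$, so $\operatorname{rank}U_k\le C-1$.

Let $\Pi_k$ project onto the row space of $U_k$. Then

$$\langle U_k,V_k\rangle-K\|V_k\Pi_k\|^2\le\eta\|H_k\Pi_k\|^2\le\eta(C-1)\sigma_1^p.$$

The row space of $H_k$ contains a $P_k$-dimensional subspace on which $U_k$ vanishes. Hence $\|V_k(I-\Pi_k)\|^2\ge P_k\sigma_{\min}^p$. Summing (3) over $k$ gives

$$0\le\sum_k\big(\langle U_k,V_k\rangle-K\|V_k\|^2\big)\le K\eta(C-1)\sigma_1^p-KP\sigma_{\min}^p.$$

Thus $P\le\eta(C-1)(\sigma_1/\sigma_{\min})^{2/(D+1)}$. Lemma 1 and $\eta<1/(4K)$ finish the proof. ∎

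**Proof of (b).** Let $P=\lfloor(C-1)/(4K+2)\rfloor$ and $r=C-1-P\ge(4K+1)P$. The function $c(1-Kc)/(1+c^2)$ vanishes at $0$ and equals $1/(4K+1/K)\ge P/r$ at $c=1/(2K)$. So we can choose $c\in(0,1/(2K)]$ with

$$\frac{P}{1-Kc}=\frac{cr}{1+c^2}. \tag{13}$$

Let $E=\mathbf 1^\perp\subset\mathbb R^C$. For each unordered pair of classes fix one vector $d=e_y-e_j$, so that $\sum_ddd^\top=C\,I_E$. Choose a generic orthogonal splitting $E=E_0\oplus E_1$ with dimensions $r,P$ and projectors $\Pi,\Pi'$. Genericity ensures that $\Pi'd\ne0$ for all $d$, and that $\Pi$ is injective on the plane spanned by the three vectors $d$ of any triple of classes.

*The network.* Put $U=(1+c^2)^{-1/2}\Pi+\Pi'$. For $k\ge2$, the input space is $E$ and $H_kx=(Ux,\,c\Pi Ux)$. For sensor 1, it is $E\times E_1$ and $H_1(x,\chi)=(Ux,\,c\Pi Ux+\chi)$. Every $H_k$ is an isometry. Set all linear layers to the identity. This network has exactly $P$ paired features, and (5) holds as soon as $Z_k=H_k$.

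Since $U$ is invertible on $E$, we can specify an input by $X=(F_1,\dots,F_K,\chi)$. Its fused logits are $F_0=c\Pi\sum_kF_k+\chi$. The conditions $Z_k=H_k$ become

$$\sum\alpha_0\,dF_k^\top=\frac{c\,\Pi}{1+c^2},\quad \sum\alpha_0\,d\chi^\top=\Pi',\quad \sum\alpha_k\,dF_k^\top=U^2,\quad \sum\alpha_1\,d\chi^\top=0. \tag{14}$$

We first satisfy (14) with *prototypes* $(d,X)$. These obey $\langle d,F_k\rangle\ge1$ for $0\le k\le K$, with equality wherever a multiplier is placed.

*Uni-modal prototypes.* For each $k\ge1$ and each $d$, take $F_k=U^2d/\|Ud\|^2$ and $\chi=0$, with multiplier $\alpha_k=\|Ud\|^2/C$. Let every other sensor's logits be a large multiple of $d$. The fused inequality holds because $\Pi d\ne0$. These prototypes give the last two equations of (14).

*Fused prototypes.* For each $d$, take
$$\alpha_0=\alpha_d:=\frac{\|\Pi'd\|^2}{C(1-Kc)},\qquad \chi=\frac{\Pi'd}{C\alpha_d},\qquad F_1=\dots=F_K=\varphi_d\in E_0.$$
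This gives the second equation of (14), and $\langle d,\chi\rangle=1-Kc$. It remains to solve the linear system

$$\langle d,\varphi_d\rangle=1\ \text{ for all }d,\qquad \sum_d\alpha_d\,\varphi_dd^\top=\frac{c\,\Pi}{1+c^2}.$$

A solution makes all $K+1$ margins along $d$ equal to $1$.

A linear dependence among the left sides consists of numbers $t_d$ and a linear map $T:E\to E_0$ with $Td=t_d\Pi d$ for all $d$. Injectivity of $\Pi$ forces the $t_d$ to agree on each triple of classes, hence on all pairs. So the only dependence is the trace. The system is therefore solvable provided $\sum_d\alpha_d=cr/(1+c^2)$, which is (13).

*Samples.* For a prototype with $d=e_y-e_j$, put $h=e_y+e_j-\frac2C\mathbf 1$ and $Y=(h,\dots,h,Kc\Pi'h)$. The input $Y$ has fused logits $Kch$. Replace the prototype by two samples: $X+\Lambda Y$ with label $y$, and $-X+\Lambda Y$ with label $j$. Each receives half of the multiplier, placed on the comparison between $y$ and $j$.

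The margins between $y$ and $j$ are unchanged, and the $\Lambda Y$ terms cancel in (14). All other margins exceed $1$ for large $\Lambda$. This gives a KKT point for every $D$. ∎

## Appendix D. Proof of Theorem 2

Drop the index $k$, so that $Q$ is a $2\times2$ matrix. We first show that

$$Q_{12}>0,\qquad Q_{12}\ge\kappa Q_{22}. \tag{15}$$

At a KKT point this follows from (3). In the second situation, all $\alpha_{0i}$ and $q_{ki}$ are positive, so $Q_{12}>0$ by (7). Convexity of the loss in the logits gives $\sum_i\alpha_{0i}(q_{ki}/\kappa-q_{0i})\ge0$. By (7), this is $Q_{12}\ge\kappa\|V\|^2$, which implies (15).

If $Q$ has rank one, then $v_k=c_ku_k$ with $c_k>0$. Thus $b_k=c_ka_k$, which is nonzero by (6), and both (a) and (b) hold.

Suppose instead that $Q$ has eigenvalues $t_1\ge t_2>0$. The matrix $J=\begin{bmatrix}0&1\\1&-2\kappa\end{bmatrix}$ has eigenvalues $\varrho$ and $-1/\varrho$. By (15),
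$$0\le\operatorname{tr}(JQ)\le\varrho t_1-t_2/\varrho,$$
so $t_2\le\varrho^2t_1$. Also $Q_{12}\ge\kappa t_2$. For every integer $m\ge2$, it follows that

$$\frac{(Q^m)_{12}}{\sqrt{\det Q^m}}=\frac{Q_{12}}{(t_1t_2)^{m/2}}\cdot\frac{t_1^m-t_2^m}{t_1-t_2}\ \ge\ \kappa\Big(\frac{t_1}{t_2}\Big)^{m/2-1}\ \ge\ \kappa\varrho^{2-m}. \tag{16}$$

The left side is the cotangent of the angle between two vectors with Gram matrix $Q^m$.

**(a)** By (6), the Gram matrix of $a_k,b_k$ is $Q^{D+1}$. Apply (16) with $m=D+1$.

**(b)** By (6), $ZZ^\top=Q^{-(D-1)}$. Inverting a $2\times2$ Gram matrix replaces the angle by its supplement. So (16) with $m=D-1$ shows that the angle $\vartheta$ between the rows of $Z$ satisfies
$$\cot(\pi-\vartheta)\ge\kappa\varrho^{3-D}.$$
Both rows are nonnegative combinations of the $z_i^k$, so $\pi-\vartheta\ge2\arcsin\gamma_k\ge2\gamma_k$. Since $\cot x<1/x$ on $(0,\pi)$, we get $\varrho^{D-3}>2\kappa\gamma_k$. This contradicts the hypothesis, so $Q$ has rank one.

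**(c)** Let $m=D+1$, $c=1/m$ and

$$Q=\begin{bmatrix}1+\frac2{1-c}&1\\1&1-c\end{bmatrix}.$$

Use identity backbones and two samples with label $+1$. For sensor 1, set every layer and $H_1$ equal to $Q^{1/2}$. Its inputs are $Q^{-m/2}(1,1-c)^\top$ and $Q^{-m/2}(1,-1)^\top$. Sensor 2 is scalar, with $H_2=(c^{-1/2},c^{1/2})^\top$ and every layer equal to $\|H_2\|$. Choose its inputs so that $F_2$ takes the values $1$ and $3/c$.

The fused margins are $1$ and $2$, and $(F_1,G_1)=(1,-1)$ on the second sample. Take the nonzero multipliers to be
$$\alpha_{01}=1,\qquad \alpha_{11}=\tfrac2{1-c},\qquad \alpha_{12}=1,\qquad \alpha_{21}=\tfrac1c.$$
They are supported on active constraints. They give $Z_1=Q^{1-m/2}$ and $Z_2=\|H_2\|^{-D}H_2$, so (5) holds.

Clearly $\gamma_2=1$. Since $Q_{11}-Q_{22}\ge2$, the top eigenvector of $Q$ is $(\cos\phi,\sin\phi)$ with $0<\phi\le\pi/8$. Its inner product with each input of sensor 1 is at least $\frac12t_1^{-m/2}$. Those inputs have norm at most $\sqrt2\,t_2^{-m/2}$. Hence $\gamma_1\ge\frac13(t_2/t_1)^{m/2}$.

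At $c=0$, the eigenvalues of $Q$ are $2\pm\sqrt2$. Thus $(t_2/t_1)^{1/2}=(\sqrt2-1)e^{O(c)}$ uniformly for $c\in[0,1/2]$. Since $cm=1$, the claim follows. ∎

## Appendix E. Proofs of Theorem 3 and Proposition 2

**Proof of Theorem 3.** The proof of Theorem 2 gives $v_k=c_ku_k$ with $c_k>0$. Put $\kappa_k=c_k\|u_k\|^2/\|V\|^2$. By (7), $\kappa_k$ is a weighted average of the margins $q_{ki}$, so $\kappa_k\ge1$. Also $\sum_kc_k\kappa_k=1$, which gives $c_k<1/\kappa_k\le1$. Taking traces in $M_kM_k^\top=Q_k^{D+1}$ yields

$$c_k(1+c_k^2)^{-D/(D+1)}\,\|a_k\|^{2/(D+1)}=\kappa_k\|V\|^2. \tag{17}$$

(a) Since $M_k=Q_k^DZ_k$, the vector $a_k$ is a positive multiple of $\bar z=\sum_i(\alpha_{ki}+c_k\alpha_{0i})z_i^k$. By (7) and complementary slackness,

$$\langle\bar z,a_k\rangle=\|u_k\|^2(1+c_k^2),\qquad \langle\bar z,\hat a_k\rangle\ge\|u_k\|^2(1+c_k^2/\kappa_k).$$

Cauchy–Schwarz now gives

$$\frac{\|a_k\|}{\|\hat a_k\|}\le r_k:=\frac{1+c_k^2}{1+c_k^2/\kappa_k}\le\frac{1+c_k^2}{1+c_k^3}\le\frac98.$$

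The last step holds because the minimum of $9c^3-8c^2+1$ over $c\ge0$ is $139/2187>0$. The vector $b_k$ has the direction of $a_k$, and $\langle a_k,z_i^k\rangle\ge1$. This proves (a).

(b) Put $\Delta=1-\sum_kc_k=\sum_kc_k(\kappa_k-1)\ge0$. The fused constraints say that $\sum_kc_k(q_{ki}-1)\ge\Delta$ for every $i$, and every summand is nonnegative. Moreover,
$$\sum_i\pi_{ki}q_{ki}=\langle a_k,\hat a_k\rangle/\|\hat a_k\|^2\le r_k.$$
Multiply the $i$-th fused constraint by $\min_l\pi_{li}$ and sum over $i$. This gives

$$\frac\Delta2\le\sum_kc_k(r_k-1)=\sum_kc_k(\kappa_k-1)\frac{c_k^2}{\kappa_k+c_k^2}.$$

Each fraction on the right is strictly below $1/2$, so $\Delta=0$. Hence $\kappa_k=r_k=1$, and $a_k=\hat a_k$ by uniqueness of the SVM. Equation (17) becomes (4).

The map $c\mapsto c(1+c^2)^{-D/(D+1)}$ is strictly increasing on $[0,1]$, which gives uniqueness. Its uniform limit $c/(1+c^2)$ is also strictly increasing, which gives $c_k\to1/K$. ∎

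**Proof of Proposition 2.** We reduce each branch to a vector equation, in the spirit of [20]. Put $\bar z_k=\sum_i\beta_iz_i^k$ and $\Sigma_k=W_{k,1}^\top W_{k,1}$. The conservation laws (9) hold with $H=v_k^\top$. They give $\Sigma_k\succeq\epsilon^2I$ and $b_kb_k^\top=\Sigma_k^D(\Sigma_k-\epsilon^2I)$.

Define $\phi_k$ by $b_k=(\epsilon^2+\|\phi_k\|^2)^{D/2}\phi_k$. Then $\Sigma_k=\epsilon^2I+\phi_k\phi_k^\top$. The flow satisfies $\dot\Sigma_k=\bar z_kb_k^\top+b_k\bar z_k^\top$, so wherever $\phi_k\ne0$,

$$\dot\phi_k=(\epsilon^2+\|\phi_k\|^2)^{D/2}\,\bar z_k.$$

When $\phi_k=0$, we have $v_k=0$ and $\dot b_k=\epsilon^{2D}\bar z_k$, which gives the same equation.

Let $\Psi(r)=\int_0^r(\epsilon^2+s^2)^{-D/2}ds$, so that $\Psi(\infty)<\infty$. Let $T(t)=\int_0^t\sum_i\beta_i$. Projecting $\dot\phi_1$ onto $e=\hat a_1/\|\hat a_1\|$ gives $\Psi(\langle e,\phi_1\rangle)\ge T/\|\hat a_1\|$. Hence $T\le\|\hat a_1\|\Psi(\infty)$. For $k\ge2$,

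$$\Psi(\|\phi_k\|)\le T\max_i\|z_i^k\|\le\Psi(\infty)\,\|\hat a_1\|\max_i\|z_i^k\|<\Psi(\infty),$$

so $b_k$ is bounded. Finally, $T(\infty)<\infty$ and monotonicity of $f_0$ force $f_0\to0$. Therefore $\|b_1\|\to\infty$. ∎

## Appendix F. Proofs of the Corollaries

For fixed $N$, inner products between distinct nuisance vectors tend to zero as $n\to\infty$. This includes the nuisance vector of a test point. Each sensor is then separable, and Proposition 1 applies. Below, $o(1)$ refers to this limit.

**Proof of Corollary 1.** The Gram matrix of the vectors $z_i^k/g_k$ tends to $I+(o_{ik}o_{jk})_{i,j}$. This matrix is entrywise nonnegative and dominates $I$. Hence $\vartheta_k\le\pi/2+o(1)$, so $\gamma_k\ge1/2$ and Theorem 3 applies for every $D\ge3$.

The vector $(0,\sum_iy_i\xi_i^k)$ shows that $g_k\|\hat a_k\|\le(1+o(1))\sqrt N$. By the proof of Theorem 3, $g_ka_k=\sum_i\beta_iz_i^k/g_k$ with $\beta\ge0$, and $2^{-1/2}\le g_k\|a_k\|\le2\sqrt N$. In particular, $\beta$ is bounded as $n\to\infty$.

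Let $m_k=\sum_i\beta_io_{ik}$ be the first coordinate of $g_ka_k$. With probability tending to one in $N$, some training sample has $o_{ik}=1$. For that sample,
$$1\le q_{ki}=m_k+\beta_i+o(1)\le2m_k+o(1).$$
A test point therefore satisfies $yF_k=m_ko_k+o(1)$, with $m_k\ge1/2-o(1)$.

We also have $1\le\kappa_k\le\max_iq_{ki}\le2\sqrt{2N}$. By (17), the ratios $c_k/c_l$ are bounded independently of $n$. So $\sum_{k\in S}c_kF_k$ is correct with probability tending to one whenever some $k\in S$ has $o_k=1$. On the complementary event, the inputs from $S$ are independent of $y$, and every classifier has error $1/2$.

Under the gain condition, $\|\hat a_1\|\,\|z_i^k\|\le(1+o(1))/\sqrt2<1$ for $k\ge2$. By Proposition 2, the jointly trained limit depends only on sensor 1. It has error $1/2$ on the event $o_1=0$. ∎

**Proof of Corollary 2.** For $D=0$, problem (2) decouples, and $V$ is the SVM on the concatenated input. For separable data in a ball of radius $R$, the leave-one-out bound gives expected SVM error $O(R^2\|v\|^2/N)$, where $v$ is any vector with margin at least $1$ almost surely [21]. Here $R<3$, and the identity $(s^1-s^2)/\delta=y$ supplies such a $v$ of norm $\sqrt2/\delta$. The error thus tends to zero.

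Now let $D\ge3+\log N$. The direction $(0,\sum_iy_i\xi_i^k)$ gives $\gamma_k\ge1/(2\sqrt N)$, so Theorem 3 applies. For a fixed sensor put $t_i=y_is_i^k$. Its Gram matrix tends to $I+tt^\top$. The coefficients of the least-norm solution of $\langle a,z_i^k\rangle=1$, $i\le N$, therefore tend to

$$(I+tt^\top)^{-1}\mathbf 1=\mathbf 1-m_kt,\qquad m_k=\frac{\sum_it_i}{1+\sum_it_i^2}.$$

The first coordinate of this solution tends to $m_k$.

As $N\to\infty$, we have $m_1\to\delta/(\delta^2+1/3)\in(0,0.3)$ and $m_2\to0$. So all limiting coefficients exceed $2/3$, and their mean is at most $1$. Because the coefficients are positive, this solution is $\hat a_k$, and $\pi_{ki}\ge1/(2N)$.

Theorem 3(b) now gives $a_k=\hat a_k$. Both values $\|\hat a_k\|^2$ lie in $[N/2,2N]$, so by (4) the ratio $c_2/c_1$ is bounded by an absolute constant. On a test point,
$$F_0/c_1=m_1s^1+(c_2/c_1)\,m_2s^2+o(1).$$
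The error therefore tends to $\Pr(ys^1<0)=(1-\delta)/2$. This is the Bayes error of sensor 1, whose two class-conditional signal densities overlap in mass $1-\delta$. ∎
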